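# Extreme lattice-free polyhedra generate all nontrivial facets of rational corner polyhedra, with an exact criterion for real data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Cornuéjols and Zambelli proved that the nontrivial minimal rational inequalities of a rational corner polyhedron are intersection cuts. For arbitrary real data, we determine exactly which nontrivial valid inequalities with nonnegative coefficients are dominated by an intersection cut. We also characterize the tableau matrices for which all of them are, whatever the right-hand side. Furthermore, whenever an extreme inequality is an intersection cut, it is defined by a maximal lattice-free polyhedron whose gauge is extreme for the continuous infinite relaxation. For rational data this applies to every nontrivial facet, and the polyhedron can be chosen rational.

Keywords: integer programming, corner polyhedron, intersection cut, lattice-free convex set, extreme function

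Let $A\in\mathbb R^{m\times n}$ have full row rank, let $b\in\mathbb R^m$ and let $p\le n$. Our starting point is the mixed integer set

$$Ax=b,\qquad x\ge 0,\qquad x_j\in\mathbb Z\ \text{ for } j=1,\dots,p. \tag{1}$$

The data are not assumed rational unless we say so. Fix a feasible basis $B$ and let $N$ be its complement. Gomory's relaxation [11] discards the sign constraints on the basic variables. The rows of continuous basic variables then impose nothing, so we take $B\subseteq\{1,\dots,p\}$ and obtain

$$\begin{array}{ll} x_i=\bar b_i-\sum_{j\in N}\bar a_{ij}x_j & \text{for } i\in B\\ x_i\in\mathbb Z & \text{for } i=1,\dots,p\\ x_j\ge0 & \text{for } j\in N.\end{array} \tag{2}$$

Define $f\in\mathbb R^p$ by $f_i=\bar b_i$ for $i\in B$ and $f_i=0$ otherwise. For $j\in N$, define $r^j\in\mathbb R^p$ by

$$r^j_i=\begin{cases}-\bar a_{ij}&\text{if } i\in B,\\ 1&\text{if } i=j,\\ 0&\text{otherwise.}\end{cases}$$

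Let $R$ be the matrix with columns $r^j$ and let $K$ be the cone that they generate. In terms of $s=(x_j)_{j\in N}$, the solutions of (2) form the set

$$X=\{s\in\mathbb R^N_+ : f+Rs\in\mathbb Z^p\}.$$

This description retains the integrality constraints on the nonbasic variables. We identify the *corner polyhedron* corner$(B)$ with $\operatorname{conv}(X)$. We keep the name for irrational data, although the set may then fail to be a polyhedron.

Let $\Gamma$ be the set of vectors $\gamma\in\mathbb R^N_+$ such that $\gamma s\ge1$ for all $s\in X$. An inequality is *trivial* if it follows from $s\ge0$. Up to scaling, $\Gamma$ consists of the nontrivial valid inequalities with nonnegative coefficients. When the data are rational and $X\neq\emptyset$, there are no other nontrivial valid inequalities.

We say that $\gamma'$ *dominates* $\gamma$ if $\gamma'\le\gamma$. A member of $\Gamma$ is *minimal* if no other member dominates it, and *extreme* if it is an extreme point of $\Gamma$. Since $\Gamma$ is closed, each of its members is dominated by a minimal one.

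**Remark 1.** *Let $G\subseteq\mathbb R^k$ be convex with $G+\mathbb R^k_+=G$, and let $g$ be an extreme point of $G$. If $g^1,g^2\in G$ and $\frac12(g^1+g^2)\le g$, then $g^1=g^2=g$. In particular, extreme members of $\Gamma$ are minimal.*

Indeed, $e=g-\frac12(g^1+g^2)$ satisfies $g\pm e\in G$, so $e=0$, and extremality applies again.

A closed convex set $M\subseteq\mathbb R^p$ is *lattice-free* if its interior contains no integer point. Throughout, lattice-free sets are required to have $f$ in their interior. The *gauge* of $M$ is the sublinear function $\psi_M(r)=\inf\{\lambda>0: f+r/\lambda\in M\}$. Balas [1] showed that the *intersection cut*

$$\sum_{j\in N}\psi_M(r^j)\,s_j\ge1 \tag{3}$$

is valid for corner$(B)$. One may also start from a closed convex set in $\mathbb R^n$ whose interior contains the basic solution and avoids $\mathbb Z^p\times\mathbb R^{n-p}$. The closure of its projection onto $\mathbb R^p$ is lattice-free and gives a cut at least as strong, so our statements hold with either definition.

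**Theorem 2.** *(Conforti, Cornuéjols and Zambelli [7]) If $A$ and $b$ are rational, then every minimal $\gamma\in\Gamma$ with rational entries is an intersection cut.*

Zambelli [18] had treated rational data with continuous nonbasic variables. For real data, the conclusion is known when $K=\mathbb R^p$, by a theorem of Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [6] in which $\mathbb Z^p$ may be replaced by any closed set. Cornuéjols, Wolsey and Yıldız [9] weakened that hypothesis, but for the integer lattice their condition still amounts to $K=\mathbb R^p$. Kılınç-Karzan and Yang [13] give sufficient conditions and separate necessary conditions in the same general setting. Basu, Conforti, Di Summa and Paat [4] describe pure integer corner polyhedra with real data by cut-generating functions. They point out that their description leaves open the possibility that a facet is obtained only as a limit. Theorems 5 and 7 below replace the rationality assumptions of Theorem 2 by necessary and sufficient conditions.

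We also strengthen the conclusion, using the continuous infinite relaxation [3, 5]. A function $\psi:\mathbb R^p\to\mathbb R$ is *valid* if $\sum_r\psi(r)s_r\ge1$ for every finitely supported $s:\mathbb R^p\to\mathbb R_+$ with $f+\sum_r rs_r\in\mathbb Z^p$. Gauges of lattice-free sets are valid. Every valid function is nonnegative: rounding $f+\lambda r$ up to an integer point gives $\lambda\psi(r)+\sum_i|\psi(e_i)|\ge1$ for all $\lambda>0$, where $e_1,\dots,e_p$ are the unit vectors. We call a lattice-free set $M$ *extreme* if $\psi_M$ is not the average of two distinct valid functions.

Maximality under inclusion does not imply extremality. For $f=(\frac12,\frac12)$, the square

$$Q=\{x\in\mathbb R^2: |x_1-\tfrac12|+|x_2-\tfrac12|\le1\}$$

is maximal lattice-free, and its cut defines the facet $2s\ge1$ for the single column $(1,1)$. Yet $\psi_Q$ is the average of the valid functions $2|r_1|$ and $2|r_2|$.

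Cornuéjols and Margot [8] classified facets and extreme sets in the plane. Dey and Wolsey [10] test the extremality of a given maximal lattice-free polytope on the corner polyhedron whose columns point to its vertices. Here the columns and the inequality are given, the dimension is arbitrary, and an extreme set has to be found. An analogous extension problem for the one-row group relaxation was solved by Köppe and Zhou [14].

For $r\in\mathbb R^p$, let $W(r)$ be the smallest rational linear subspace containing $r$.

**Lemma 3.** *Let $D\subseteq\mathbb R^p$ be finite, let $W=\sum_{d\in D}W(d)$ and let $z\in\mathbb Z^p$. If $O$ is a nonempty relatively open subset of $z+W$, then $O+\operatorname{cone}(D)$ contains an integer point.*

*Proof.* Kronecker's theorem [12, Theorem 444] states that $\mathbb Z^k+\{\lambda\theta:\lambda\ge0\}$ is dense in $\mathbb R^k$ when the entries of $\theta$ are linearly independent over $\mathbb Q$. By the minimality of $W(d)$, the coordinates of $-d$ in a basis of the lattice $\mathbb Z^p\cap W(d)$ have this property. Hence $(\mathbb Z^p\cap W(d))-\operatorname{cone}(d)$ is dense in $W(d)$. Summing over $d\in D$, we find that $z+(\mathbb Z^p\cap W)-\operatorname{cone}(D)$ is dense in $z+W$, so it meets $O$. □

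The first part of the next lemma is the duality argument of disjunctive programming [2].

**Lemma 4.** *Let $q^1,\dots,q^k\in\mathbb R^p$, let $c\in\mathbb R^k_+$, and let $T=\{f+\sum_j q^js_j: s\ge0,\ cs<1\}$.*

*(a) If $Y$ is a nonempty polyhedron disjoint from $T$, there is $a\in\mathbb R^p$ such that $aq^j\le c_j$ for all $j$ and $a(y-f)\ge1$ for all $y\in Y$.*

*(b) Suppose that $T\cap\mathbb Z^p=\emptyset$ and that $\pm e_1,\dots,\pm e_p$ occur among the $q^j$. Then for every $z\in\mathbb Z^p$ there is $a\in\mathbb R^p$ such that $a(z-f)\ge1$, $aq^j\le c_j$ for all $j$, and $a$ is orthogonal to $W(q^j)$ whenever $c_j=0$.*

*Proof.* (a) Write $Y=\{y: G(y-f)\ge h\}$. The linear program $\min\{cs:\sum_jGq^js_j\ge h,\ s\ge0\}$ is infeasible or has value at least 1. Its dual has the feasible solution $0$. Therefore some $w\ge0$ satisfies $wGq^j\le c_j$ for all $j$ and $wh\ge1$. Take $a=wG$.

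(b) Let $L$ be the sum of the spaces $W(q^j)$ with $c_j=0$. The set $T$ is open, because the vectors $\pm e_i$ are among the $q^j$. It is also closed under adding $\operatorname{cone}\{q^j:c_j=0\}$. By Lemma 3, $T$ is disjoint from $z+L$. Apply (a) with $Y=z+L$. The resulting linear function is bounded below on $z+L$, so $a\in L^\perp$. □

For $\gamma\in\Gamma$, define

$$W_\gamma=\sum_{j:\,\gamma_j=0}W(r^j),\qquad T_\gamma=\{f+Rs: s\ge0,\ \gamma s<1\}.$$

The set $T_\gamma$ has no integer point and is closed under adding $\operatorname{cone}\{r^j:\gamma_j=0\}$.

We can now state the main result. The necessity of its condition rests on the same density argument as Lovász's theorem on maximal lattice-free sets [15] (see [3]). The extreme polyhedron is built by sequential lifting, in the sense of Padberg [17]. We choose the lifted directions so that each one fixes a new facet of the polyhedron. The classical parity argument for lattice-free sets [15] then bounds the number of steps.

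**Theorem 5.** *Let $A$ and $b$ be real, let $\gamma\in\Gamma$, and let $\mathbb F$ be a subfield of $\mathbb R$ containing the entries of $f$, $R$ and $\gamma$. The following are equivalent.*

*(i) The inequality $\gamma s\ge1$ is dominated by an intersection cut.*

*(ii) The inequality $\gamma s\ge1$ holds for every $s\in\mathbb R^N_+$ such that $f+Rs\in\mathbb Z^p+W_\gamma$.*

*When these conditions hold, there is a maximal lattice-free polyhedron*

$$M=\{x\in\mathbb R^p: a^i(x-f)\le1,\ i=1,\dots,t\},\qquad a^i\in\mathbb F^p,\quad t\le2^{\,p-\dim W_\gamma}, \tag{4}$$

*whose intersection cut dominates $\gamma s\ge1$. If $\gamma$ is minimal, this cut is $\gamma s\ge1$ itself. If $\gamma$ is extreme, $M$ can be chosen extreme.*

*Proof.* Write $W=W_\gamma$ and $T=T_\gamma$. Condition (ii) says that $T$ is disjoint from $z+W$ for every $z\in\mathbb Z^p$.

Assume (i), and let $C$ be lattice-free with $\psi_C(r^j)\le\gamma_j$ for all $j$. By sublinearity, $\operatorname{int}(C)$ contains $T$ and is closed under adding $\operatorname{cone}\{r^j:\gamma_j=0\}$. If $T$ met $z+W$, Lemma 3 applied to $\operatorname{int}(C)\cap(z+W)$ would give an integer point in $\operatorname{int}(C)$. Thus (ii) holds.

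Assume (ii). Then $W\neq\mathbb R^p$. Let $H$ be an integer matrix whose rows form a basis of $W^\perp$. Since $Hr^j=0$ whenever $\gamma_j=0$, there is $\kappa$ such that $\|Hx\|_\infty<\kappa$ for all $x\in T$. Consider the half-spaces $\{x:\pm(Hx)_i\ge\kappa\}$, together with the affine spaces $z+W=\{x:Hx=Hz\}$ for $z\in\mathbb Z^p$ with $\|Hz\|_\infty<\kappa$. These are finitely many polyhedra, they cover $\mathbb Z^p$, and each is disjoint from $T$. Lemma 4(a) provides a vector $a^Y$ for each such polyhedron $Y$. The inequalities $a^Y(x-f)\le1$ define a lattice-free set whose gauge at $r^j$ is $\max\{0,\max_Y a^Yr^j\}\le\gamma_j$. Thus (i) holds.

For the rest of the proof, assume (i) and let $C$ be as above. Let $D=\{\pm e_1,\dots,\pm e_p\}$. Let $\Delta$ be the set of $\delta\in\mathbb R^D_+$ such that

$$\gamma s+\delta s'\ge1\quad\text{whenever } s\ge0,\ s'\ge0,\ f+Rs+\sum_{d\in D}d\,s'_d\in\mathbb Z^p.$$

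This set is closed and convex, satisfies $\Delta+\mathbb R^D_+=\Delta$, and contains $(\psi_C(d))_{d\in D}$. It contains no line, so it has an extreme point $\bar\delta$. Put

$$D_0=\{d\in D:\bar\delta_d=0\},\qquad L=W+\operatorname{span}(D_0).$$

Let $U$ be the orthogonal projection of $\mathbb Z^p-f$ onto $L^\perp$. Since $L$ is rational, $U$ is a translate of a lattice $\Lambda$ of rank $p-\dim L$, and $U\subseteq\mathbb F^p$. For $\delta\in\mathbb R^D_+$, define the polytope

$$\Phi(\delta)=\{a\in L^\perp: ar^j\le\gamma_j\text{ for } j\in N,\ \ ad\le\delta_d\text{ for } d\in D\}.$$

*(I) Let $\delta\in\mathbb R^D_+$ vanish on $D_0$. Then $\delta\in\Delta$ if and only if, for every $u\in U$, some $a\in\Phi(\delta)$ satisfies $au\ge1$.*

Necessity is Lemma 4(b). For sufficiency, let $z=f+Rs+\sum_d d\,s'_d$ be integral with $s,s'\ge0$, and let $u$ be the projection of $z-f$. The corresponding vector $a$ gives $\gamma s+\delta s'\ge a(z-f)=au\ge1$. This proves (I).

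*(II) The entries of $\bar\delta$ belong to $\mathbb F$.*

Choose a rational $\varepsilon>0$ with $\bar\delta_d\ge\varepsilon$ for all $d\notin D_0$. Let $E$ be the set of vectors $\delta$ that vanish on $D_0$ and are at least $\varepsilon$ elsewhere. For $\delta\in E$, the constraints of $\Phi(\delta)$ with right-hand side zero hold on all of $L^\perp$. Hence there is $\rho>0$, independent of $\delta\in E$, such that $\Phi(\delta)$ contains every $a\in L^\perp$ with $\|a\|\le\rho$.

If $\|u\|\ge1/\rho$, the condition in (I) is met by $a=u/\|u\|^2$. Only finitely many $u\in U$ remain. Thus $\Delta\cap E$ is the projection of the solution set of a finite linear system over $\mathbb F$. By Fourier–Motzkin elimination, it is a polyhedron defined over $\mathbb F$. Since $\bar\delta$ is one of its vertices, (II) follows.

Let $\Phi_0=\Phi(\bar\delta)$. We construct directions $v^i\in\mathbb Q^p$, positive numbers $\mu_i\in\mathbb F$, points $u^i\in U$ and distinct vectors $a^i\in\mathbb F^p$. Once these are defined for $i=1,\dots,k$, we set

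$$\Phi_k=\{a\in\Phi_0: av^i\le\mu_i,\ i=1,\dots,k\},\qquad P_k(u)=\{a\in\Phi_k: au\ge1\}.$$

The construction maintains two properties:

$$P_k(u)\ne\emptyset\quad\text{for every } u\in U, \tag{5}$$

$$a^i\text{ is the unique minimizer of } av^i\text{ over } P_{i-1}(u^i),\text{ and }\mu_i=a^iv^i,\quad i=1,\dots,k. \tag{6}$$

By (I), they hold for $k=0$.

*(III) If some $\bar u\in U$ satisfies $a^i\bar u<1$ for all $i\le k$, then the construction extends to $k+1$.*

For $u\in U$, let $h_u(v)=\min\{av:a\in P_k(u)\}$. This is a continuous function of $v$, and $h_{\bar u}(\bar u)\ge1$. Hence there are $\eta\in(0,1)$ and a bounded open neighborhood $O\subseteq\mathbb R^p$ of $\bar u$ such that every $v\in O$ satisfies

$$h_{\bar u}(v)>\eta\qquad\text{and}\qquad a^iv<\eta\ \text{ for } i\le k.$$

Since the $\mu_i$ are positive, $\Phi_k$ contains a neighborhood of the origin in $L^\perp$. When $\|u\|$ is large, we therefore have $u/\|u\|^2\in P_k(u)$ and $h_u(v)\le\|v\|/\|u\|<\eta$ for all $v\in O$. So there is a finite set $U'\subseteq U$, containing $\bar u$, such that $h_u<\eta$ on $O$ for all $u\notin U'$.

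Choose a rational point $v^{k+1}\in O$ such that $av^{k+1}$ has a unique minimizer over each polytope $P_k(u)$, $u\in U'$. This only requires avoiding finitely many hyperplanes. Let $u^{k+1}$ maximize $h_u(v^{k+1})$ over $u\in U'$, let $\mu_{k+1}$ be the maximum, and let $a^{k+1}$ be the minimizer over $P_k(u^{k+1})$.

Since $\mu_{k+1}>\eta$, we have $h_u(v^{k+1})\le\mu_{k+1}$ for every $u\in U$, which gives (5). Property (6) holds by construction. The vector $a^{k+1}$ is a vertex of a polytope defined over $\mathbb F$, so $a^{k+1}\in\mathbb F^p$ and $\mu_{k+1}\in\mathbb F$. Finally, $a^{k+1}v^{k+1}>\eta>a^iv^{k+1}$ for $i\le k$, so $a^{k+1}$ is new. This proves (III).

*(IV) At every stage, $P_k(u^i)=\{a^i\}$ for $i\le k$, and $k\le2^{\,p-\dim L}$.*

By (6), $P_i(u^i)=\{a^i\}$. By (5), its subset $P_k(u^i)$ is nonempty, which gives the first assertion. Moreover $a^iu^i=1$, because $0\in\Phi_k$ implies $a^i/(a^iu^i)\in P_k(u^i)$. Thus every $a\in\Phi_k$ satisfies $au^i\le1$, with equality only for $a=a^i$.

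If $k>2^{\,p-\dim L}$, there are indices $i\ne l$ with $u^i-u^l\in2\Lambda$. Then $u=\frac12(u^i+u^l)$ belongs to $U$. By (5) there is $a\in P_k(u)$, and it must satisfy $au^i=au^l=1$. Hence $a^i=a=a^l$, a contradiction. This proves (IV).

By (III) and (IV), the construction stops after $t\le2^{\,p-\dim W}$ steps, and then $\max_i a^iu\ge1$ for every $u\in U$. Since the $a^i$ lie in $L^\perp$, the polyhedron $M$ in (4) is lattice-free. Its gauge is $\psi_M(r)=\max\{0,a^1r,\dots,a^tr\}$. As all the $a^i$ belong to $\Phi_t$,

$$\psi_M(r^j)\le\gamma_j\ \ (j\in N),\qquad\psi_M(d)\le\bar\delta_d\ \ (d\in D),\qquad\psi_M(v^i)\le\mu_i\ \ (i\le t). \tag{7}$$

*(V) Let $\psi_1,\psi_2$ be valid functions with $\frac12(\psi_1+\psi_2)\le\psi_M$ and $\psi_l(r^j)\le\gamma_j$ for $l=1,2$ and $j\in N$. Then $\psi_1=\psi_2=\psi_M$.*

The restrictions of $\psi_1$ and $\psi_2$ to $D$ belong to $\Delta$. By (7) and Remark 1, both equal $\bar\delta$.

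Suppose that $\psi_l(v^i)=\mu_i$ for $l=1,2$ and all $i\le k$, as is vacuously true for $k=0$. Given $r\in\mathbb R^p$, apply Lemma 4(b) to the vectors $r^j$ $(j\in N)$, $d\in D$, $v^1,\dots,v^k$ and $r$, using the values of $\psi_l$ as coefficients. These coefficients vanish on $D_0$ and on the $r^j$ with $\gamma_j=0$, so the vectors produced by the lemma lie in $L^\perp$, and hence in $\Phi_k$. We obtain

$$\psi_l(r)\ge\min\{ar:a\in P_k(u)\}\qquad\text{for all } r\in\mathbb R^p,\ u\in U. \tag{8}$$

If $k<t$, take $r=v^{k+1}$ and $u=u^{k+1}$. This gives $\psi_l(v^{k+1})\ge\mu_{k+1}$ for $l=1,2$, and (7) forces equality for both. By induction, (8) holds for $k=t$. Taking $u=u^i$ and using (IV), we get $\psi_l(r)\ge a^ir$ for all $i$ and $r$. Valid functions are nonnegative, so $\psi_l\ge\psi_M$ for $l=1,2$. This proves (V).

If $M'\supseteq M$ is lattice-free, (V) applies to $\psi_1=\psi_2=\psi_{M'}$ and gives $M'=M$. So $M$ is maximal. By (7) its cut dominates $\gamma s\ge1$, and the two coincide when $\gamma$ is minimal.

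Finally, let $\gamma$ be extreme and let $\psi_M=\frac12(\psi_1+\psi_2)$ with $\psi_1,\psi_2$ valid. The vectors $(\psi_l(r^j))_{j\in N}$ belong to $\Gamma$ and their average is at most $\gamma$. By Remark 1 both equal $\gamma$, and (V) gives $\psi_1=\psi_2$. Hence $M$ is extreme. □

Minimality of $\gamma$ is not enough for the last assertion. For $f=(\frac12,\frac12)$ and the four columns $\pm e_1,\pm e_2$, the inequality $\sum_js_j\ge1$ is minimal. Any lattice-free set that defines it contains the four vertices of the square $Q$, and therefore equals $Q$.

The next example shows that a single irrational entry in the tableau can make condition (ii) fail, even for a facet with rational coefficients.

**Example 6.** Let $p=3$ and consider the tableau

$$x_1=x_4,\qquad x_2=\tfrac12+\sqrt2\,x_4+x_6,\qquad x_3=x_5+x_6.$$

A solution of (2) with $x_3=0$ would make both $x_4$ and $\frac12+\sqrt2\,x_4$ integers, which is impossible. So $x_5+x_6\ge1$ is valid. It is tight at the three affinely independent points

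$$(x_4,x_5,x_6)=(0,\tfrac12,\tfrac12),\quad(1,\sqrt2-\tfrac12,\tfrac32-\sqrt2),\quad(2,2\sqrt2-\tfrac52,\tfrac72-2\sqrt2)$$

of $X$, and strict at $(0,\frac32,\frac12)\in X$. It therefore defines a facet of the 3-dimensional set corner$(B)$. Here $W_\gamma=\mathbb R^2\times\{0\}$ contains $f$, so $s=0$ violates (ii). No intersection cut dominates this inequality.

We say that intersection cuts are *sufficient* for corner$(B)$ if every minimal $\gamma\in\Gamma$ is an intersection cut. Equivalently, every $\gamma\in\Gamma$ satisfies the conditions of Theorem 5. When corner$(B)$ is empty, this means that $0s\ge1$ is an intersection cut. The following theorem identifies the assumption on the tableau matrix that Theorem 2 needs.

**Theorem 7.** *Fix the real coefficients $\bar a_{ij}$ in (2).*

*(a) Intersection cuts are sufficient for every $\bar b\in\mathbb R^B_+$ if and only if*

$$K\cap W(r^j)\ \text{ spans }\ W(r^j)\qquad\text{for every } j\in N. \tag{9}$$

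*(b) If the tableau columns of the continuous nonbasic variables span $\mathbb R^B$, then intersection cuts are sufficient for every $\bar b\in\mathbb R^B_+$ outside a countable union of hyperplanes.*

*Proof.* Since $T_\gamma$ has no integer point, Lemma 3 gives the following.

*(I) For $\gamma\in\Gamma$ and $z\in\mathbb Z^p$, the set $T_\gamma$ contains no nonempty relatively open subset of $z+W_\gamma$.*

(a) Assume (9) and let $\gamma\in\Gamma$. Then $W_\gamma$ has a basis $w^1,\dots,w^k$ contained in $K$. Suppose that $y\in T_\gamma\cap(z+W_\gamma)$ for some $z\in\mathbb Z^p$. Each $w^i$ is a nonnegative combination of the $r^j$, and the inequality defining $T_\gamma$ is strict. Hence, for small $\varepsilon>0$, all points $y+\sum_i\lambda_iw^i$ with $0<\lambda_i<\varepsilon$ belong to $T_\gamma$. This contradicts (I), so $\gamma$ satisfies condition (ii) of Theorem 5.

Conversely, suppose that (9) fails for $h\in N$. Let $W=W(r^h)$ and $V=\operatorname{span}(K\cap W)$, so that $r^h\in V\subsetneq W$. Countably many translates of $V$ cannot cover $W$, so there is $g\in W\setminus(\mathbb Z^p+V)$.

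Every vector of $W$ vanishes in the coordinates $i\in N\setminus\{h\}$, $i\le p$, because $r^h$ does. If $h\le p$, replace $g$ by $g-g_hr^h$. Now $g$ is supported on $B$ and still lies in $W\setminus(\mathbb Z^p+V)$. Choose $z\in\mathbb Z^p$ supported on $B$ with $g+z\ge0$, and define $\bar b$ by $f=g+z$. Then $f\in z+W$ and $f\notin\mathbb Z^p+V$.

Since $W$ is rational, there is $\varepsilon>0$ such that every integer point at distance less than $\varepsilon$ from $z+W$ lies in $z+W$. Set $\gamma_h=0$ and $\gamma_j=\|r^j\|/\varepsilon$ for $j\ne h$. Suppose that $s\in X$ and $\gamma s<1$. The distance from $f+Rs$ to $z+W$ is at most $\varepsilon\gamma s<\varepsilon$. Hence $Rs\in K\cap W\subseteq V$, contrary to $f\notin\mathbb Z^p+V$. Therefore $\gamma\in\Gamma$. However $f\in z+W_\gamma$, so $s=0$ violates condition (ii).

(b) Suppose that $\gamma\in\Gamma$ violates condition (ii), say $z=f+Rs+w$ with $z\in\mathbb Z^p$, $s\ge0$, $\gamma s<1$ and $w\in W_\gamma$. Let $J=\{j\in N: j>p\text{ or }\gamma_j=0\}$. By hypothesis, $V=\operatorname{span}\{r^j:j\in J\}$ is the coordinate subspace indexed by $B\cup\{j\in J:j\le p\}$. In particular $V$ is rational, so it contains $W_\gamma$. Comparing coordinates gives $s_j=z_j$ for $j\in N\setminus J$. Thus

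$$y=z-f-\sum_{j\in N\setminus J}z_jr^j$$

belongs to the polyhedral cone $K'=\operatorname{cone}\{r^j:j\in J\}+W_\gamma$, which spans $V$.

Suppose that $y$ lies in the relative interior of $K'$. Then $y=\sum_{j\in J}r^js'_j+w'$ with all $s'_j>0$ and $w'\in W_\gamma$. Mixing a small multiple of this representation into the original one, we may assume that $s_j>0$ for all $j\in J$, still with $\gamma s<1$. Then $T_\gamma$ contains a neighborhood of $f+Rs$ in $f+Rs+V$, contradicting (I).

So $y$ lies on a facet of $K'$. Fix a normal $c\in V\setminus\{0\}$ of this facet. It is orthogonal to $W_\gamma$. If $c$ vanished on $B$, then $c_j=cr^j=0$ for every $j\in J$ with $j\le p$, giving $c=0$. Hence $cy=0$ is a nontrivial linear equation in $\bar b$. This equation is determined by $z$, the zero set of $\gamma$ and the facet of $K'$, for which there are only countably many choices. □

Condition (9) holds whenever $K$ is a rational cone. Indeed, $r^j$ then lies in the relative interior of a face of $K$ whose span is rational and so contains $W(r^j)$. This covers both the setting of Theorem 2, now with real $b$ and $\gamma$, and the case $K=\mathbb R^p$ of [6, 9].

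The condition also holds for many irrational cones, for instance when $K$ is full-dimensional and each $r^j$ has entries that are linearly independent over $\mathbb Q$. In the pure integer case $p=n$, on the other hand, $K\cap W(r^j)$ is the ray generated by $r^j$. There (9) holds exactly when all the $\bar a_{ij}$ are rational.

**Corollary 8.** *Suppose that (9) holds and* corner$(B)\neq\emptyset$. *Then each nontrivial facet-defining inequality of the closure of* corner$(B)$ *is, up to scaling, the intersection cut of an extreme maximal lattice-free polyhedron with at most $2^p$ facets. If $A$ and $b$ are rational, then (9) is automatic and this polyhedron can be chosen rational.*

*Proof.* By (9), the column space of $R$ equals $\sum_jW(r^j)$, so it is rational. Hence the group $\{s\in\mathbb R^N:Rs\in\mathbb Z^p\}$ spans $\mathbb R^N$. Since $X$ is nonempty, it is the set of nonnegative points in a coset of this group. It follows that, for some constant $\rho$, every point of $\mathbb R^N_+$ is within distance $\rho$ of $X$.

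Therefore every valid inequality $\gamma s\ge\beta$ has $\gamma\ge0$. In particular, $X$ satisfies no nontrivial equation, so corner$(B)$ has dimension $|N|$. A nontrivial facet-defining inequality can thus be scaled to $\gamma s\ge1$ with $\gamma\in\Gamma$. It is tight at $|N|$ linearly independent points of the closure of corner$(B)$, so $\gamma$ is extreme. Theorems 7(a) and 5 now provide the polyhedron.

If $A$ and $b$ are rational, corner$(B)$ is a rational polyhedron by Meyer's theorem [16]. Then $\gamma$ is rational and we may take $\mathbb F=\mathbb Q$. □
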